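\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dpomdp}{\textsc{Det-Pomdp}}

\title{Sharp Complexity Bounds for Deterministic\\ Partially Observed Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of solving a Deterministic Partially Observed Markov Decision Process (\dpomdp) by Dynamic Programming is governed by its number of reachable beliefs. With $n$ states, $m$ controls, $p$ observations, horizon $T$ and an initial belief supported on $s$ states, \citet{V} bound this number by $\min\{(1+n)^s,1+sm^{T+1}\}$. We improve their bound and determine the worst case. Up to absolute constant factors, and for all values of the five parameters with $n,m\ge2$, it equals
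\[
\min\Big\{n^s,\ (mp)^T,\ \frac{s\,m^T}{1+T\log_n m}\Big\}.
\]
We also improve their finite horizon bound for Separated \dpomdp s. Finally, we show that the worst case is rare. For fixed $m,p\ge2$, arbitrary dynamics and most observation mappings, only $O(s^{1+\log_p m}n^{\lceil\log_p m\rceil})$ beliefs are reachable, whatever the horizon. When $m\ge p$, this is the exact order of the mean for the worst dynamics.
\end{abstract}

\section{Introduction}

In a Partially Observed Markov Decision Process, controls are chosen from observations of a hidden state. Dynamic Programming applies once the state is replaced by its conditional distribution, called the belief \citep{As}. The algorithm computes a value at each belief that can be reached from the initial one, so its cost depends on how many such beliefs there are.

In a \dpomdp, the dynamics and the observations are deterministic and only the initial state is random. \citet{Li} proved that a \dpomdp\ with $n$ states has at most $(1+n)^n$ reachable beliefs. \citet{Bo} described applications, and noted the bound $O(n^s)$ for an initial support of size $s$. \citet{V} treated time-dependent data with $m$ controls and horizon $T$, and obtained the bound
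\begin{equation}\label{eq:old}
\min\{(1+n)^s,\ 1+s\,m^{T+1}\}.
\end{equation}
They also introduced Separated \dpomdp s, for which the first term drops to $1+(2^s-s)n$. They showed that this last quantity can be attained, but gave no matching examples for~\eqref{eq:old}.

Later work concerns solvers \citep{Sc} and extensions of the model, such as posterior-deterministic \citep{Fi} and multi-environment processes \citep{Bv}. We know of no improvement of~\eqref{eq:old}. In this paper, we find the true order of the number of reachable beliefs, both in the worst case and on average over the observation mappings.

\medskip
Sect.~\ref{s:form} recalls the model. Sect.~\ref{s:worst} treats the worst case, Sect.~\ref{s:sep} the Separated class, and Sect.~\ref{s:typ} typical observation mappings. The longer proofs are in Appendix~\ref{s:app}.

\medskip
Our main contribution is an upper bound that improves on~\eqref{eq:old} under the same hypotheses (Theorem~\ref{th:upper}), together with a lower bound that matches it up to an absolute constant for all parameters (Theorem~\ref{th:lower}). The gain over~\eqref{eq:old} reaches a factor of order $ms$, and the lower bound shows that no larger gain is possible in these parameters. For long horizons we get the exact maximum (Proposition~\ref{pr:exact}). The same counting argument sharpens the Separated bound (Theorem~\ref{th:sep}). Our second contribution is that the exponential bound becomes polynomial once a small fraction of the observation mappings is excluded, with no assumption on the dynamics (Theorem~\ref{th:typ}).

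\section{Formulation of \dpomdp s and of their reachable beliefs}\label{s:form}

We use the model of \citet{V}. We list its ingredients, then define the set to be counted.

\paragraph{Ingredients.}
The finite sets of states, controls and observations are $\XX$, $\UU$ and $\OO$, and the horizon is $T\ge1$. Applying the control $u$ in state $x_t$, at stage $t\in\{0,\dots,T-1\}$, produces
\[
x_{t+1}=\varphi_t^u(x_t),\qquad o_{t+1}=\beta_{t+1}^u(x_{t+1}),
\]
where $\varphi_t^u:\XX\to\XX$ are the \emph{dynamics} and $\beta_{t+1}^u:\XX\to\OO$ the \emph{observation mappings}. The initial state has distribution $b_0$, with support $S$. Throughout,
\[
n=|\XX|\ge2,\qquad m=|\UU|\ge2,\qquad p=|\OO|\ge1,\qquad 1\le s=|S|\le n .
\]
The model also contains costs, admissibility constraints and an initial observation. They do not enter the definition of reachable beliefs in \citet{V}, so we omit them.

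\paragraph{Reachable beliefs.}
A \emph{word} is a sequence of controls, and a \emph{history} of length $t$ is a sequence $h=(u_0,o_1,\dots,u_{t-1},o_t)$. Its \emph{belief} $b_h$ is the distribution of $x_t$ under the word $(u_0,\dots,u_{t-1})$, conditioned on observing $o_1,\dots,o_t$. If these observations have probability zero, $b_h$ is the Dirac mass $\delta_\partial$ at a cemetery point $\partial\notin\XX$. The \emph{set of reachable beliefs} is
\[
\cR=\{b_h: h\text{ has length between }1\text{ and }T\}.
\]
Dynamic Programming solves the optimization problem in $O(Tmp\,|\cR|)$ operations \citep[Proposition~3]{V}.\footnote{We follow the numbering of the first arXiv version, where \eqref{eq:old} is Theorem~4 and the Separated bound is Theorem~13.} Each upper bound on $|\cR|$ below is therefore a complexity bound.

\section{Worst-case complexity of Dynamic Programming for \dpomdp s}\label{s:worst}

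The upper bound is stated in \S\ref{ss:up}. It is proved in \S\ref{ss:tab}, using a representation of beliefs by tables. Its tightness is the subject of \S\ref{ss:low}.

\subsection{Bounds on the number of reachable beliefs}\label{ss:up}

Set $N_0=0$ and
\[
N_k=n+\sum_{j=2}^k\binom sj(n^j-n)\quad(k\ge1),\qquad
H_k=\sum_{t=1}^T m^t\min\Big\{p^t,\Big\lfloor\frac{s}{k+1}\Big\rfloor\Big\}\quad(k\ge0),
\]
\begin{equation}\label{eq:F}
F=\min\Big\{n^s,\ (mp)^T,\ \frac{s\,m^T}{1+T\log_n m}\Big\}.
\end{equation}

\begin{theorem}\label{th:upper}
Every \dpomdp\ and every initial belief satisfy
\begin{equation}\label{eq:new}
|\cR|\le1+\min_{0\le k\le s}(N_k+H_k)\qquad\text{and}\qquad|\cR|\le9F .
\end{equation}
\end{theorem}

The two extreme values of $k$ already imply~\eqref{eq:old}, because
\[
1+N_0+H_0\le1+sm^{T+1},\qquad 1+N_s+H_s=(1+n)^s-(2^s-2)n .
\]
Intermediate values give more. For instance, let $s=n$, $m\le n$ and $T=\lfloor\frac n2\log_m n\rfloor$. For large $n$, the bound~\eqref{eq:old} equals $1+nm^{T+1}$, whereas Theorem~\ref{th:upper} gives $O(m^T)$.

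\subsection{Beliefs as tables}\label{ss:tab}

A \emph{table} is a mapping $f:S\to\XX\cup\{\partial\}$, and its \emph{domain} is $f^{-1}(\XX)$. For a history $h$ of length $t$, let $D_h\subset S$ be the set of initial states that produce the observations of $h$ under the word of $h$. The table $f_h$ sends $x_0\in D_h$ to $x_t$, and the rest of $S$ to $\partial$. If $D_h\neq\emptyset$, then
\begin{equation}\label{eq:table}
b_h(x)=b_0\big(f_h^{-1}(x)\big)\big/b_0(D_h)\qquad(x\in\XX).
\end{equation}
Tables are due to \citet{Li}, and \eqref{eq:table} is the pushforward representation of \citet{V}. As in those works, we use the fact that distinct histories with the same word have disjoint domains. The new step is to count small and large domains separately.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Fix $k$. The empty domain gives $\delta_\partial$. A table that is constant on a nonempty domain gives one of $n$ Dirac masses, and there are $\binom sj(n^j-n)$ other tables with a domain of size $j$. So the histories with $|D_h|\le k$ give at most $1+N_k$ beliefs. By disjointness, each word of length $t$ has at most $\min\{p^t,\lfloor s/(k+1)\rfloor\}$ histories with $|D_h|>k$. This proves the first inequality.

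For the second, we have $|\cR|\le(1+n)^s\le en^s$ and $|\cR|\le\sum_{t=1}^T(mp)^t\le2(mp)^T$. It remains to compare $|\cR|$ with $A=sy/(1+\lambda)$, where $y=m^T$ and $\lambda=\log_n y$.

If $\lambda\ge s$, then $A\ge sn^s/(1+s)\ge n^s/2$, since $n^\lambda/(1+\lambda)$ increases for $\lambda\ge1$. Hence $|\cR|\le2eA$. If $\lambda<s$, then $y\le2A$. Take $k=\lfloor\lambda/2\rfloor$, so that $1+\lambda\le3(k+1)$. Then
\[
1+N_k\le\sum_{j=0}^k n^{2j}\le\tfrac43y\le\tfrac83A,\qquad H_k\le\frac{2sy}{k+1}\le6A .\qedhere
\]
\end{proof}

\subsection{Existence of \dpomdp s that match the bounds}\label{ss:low}

\begin{theorem}\label{th:lower}
There is an absolute constant $\eta>0$ such that, for all $n,m\ge2$, $p,T\ge1$ and $1\le s\le n$, some \dpomdp\ and initial belief with these parameters satisfy $|\cR|\ge\eta F$.
\end{theorem}

The proof is in Appendices~\ref{a:lem}--\ref{a:low}. Random permutations suffice for many parameter values. They fail when $s$ is close to $n$ and $m^T$ is close to $n^s$, since injective mappings are then exponentially rare. In that range, a constant fraction of all mappings $S\to\XX$ must be produced by about as many words. We do this by placing, between two phases of random permutations, a short phase that merges states with the statistics of a uniformly random mapping.

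For long horizons, the first bound in~\eqref{eq:new} holds with equality.

\begin{proposition}\label{pr:exact}
If $p\ge2$ and $T\ge2^s+n^s$, the largest possible value of $|\cR|$ is $(1+n)^s-(2^s-2)n$.
\end{proposition}

\begin{proof}
See Appendix~\ref{a:low}.
\end{proof}

\section{Complexity of Dynamic Programming for Separated \dpomdp s}\label{s:sep}

In a Separated \dpomdp, if two histories carry some initial state to the same point of $\XX$, then they agree at every initial state compatible with both \citep{V}. This limits the number of tables with a given domain. Set $N_0^{\rm sep}=0$ and $N_k^{\rm sep}=n+n\sum_{j=2}^k\binom sj$ for $k\ge1$.

\begin{theorem}\label{th:sep}
Every Separated \dpomdp\ satisfies
\[
|\cR|\le1+\min_{0\le k\le s}(N_k^{\rm sep}+H_k).
\]
In particular, for each $\varepsilon>0$ there is $C_\varepsilon$ such that $|\cR|\le C_\varepsilon m^T$ whenever $m^T\ge2^{\varepsilon s}n$.
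\end{theorem}

\begin{proof}
Two tables $f_h$ with the same nonempty domain are equal as soon as they agree at one point of it. So each domain carries at most $n$ of them, and the proof of Theorem~\ref{th:upper} applies with $N_k^{\rm sep}$ in place of $N_k$.

Choose $\delta\in(0,1/2]$ with binary entropy at most $\varepsilon$, and $k=\lfloor\delta s\rfloor$. Then $N_k^{\rm sep}\le n\sum_{j\le k}\binom sj\le2^{\varepsilon s}n\le m^T$ and $H_k\le2m^T/\delta$.
\end{proof}

The values $k=s$ and $k=0$ imply the earlier bound $\min\{1+(2^s-s)n,\,1+sm^{T+1}\}$. The second statement removes a factor of order $ms$ from the last term.

The order $m^T$ is attained whenever $p\ge2$ and $T\lceil\log_2m\rceil<s$. Take identity dynamics, which are Separated, and give each stage its own block of $\lceil\log_2m\rceil$ states of $S$. Let the $m$ controls observe the indicator functions of $m$ distinct subsets of the block. The $m^T$ histories of length $T$ that only observe $0$ have beliefs with distinct supports.

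\section{Complexity of Dynamic Programming for typical observations}\label{s:typ}

We now keep the dynamics and the initial belief arbitrary, and average over all families $(\beta_t^u)$. Equivalently, the values $\beta_t^u(x)$ are independent and uniform in $\OO$ as $(t,u,x)$ varies. They are drawn once and are known to the decision-maker, so each outcome is an ordinary \dpomdp. Arbitrary transitions with random outputs are a classical model in automata theory \citep{TB,Fr}. Here the outputs also depend on the stage.

\begin{theorem}\label{th:typ}
Let $m,p\ge2$ and $\gamma=\log_pm$. There are $C,C'>0$, depending only on $m$ and $p$, with the following properties.
\begin{enumerate}
\item For all dynamics, initial beliefs and horizons, $\EE|\cR|\le C\,s^{1+\gamma}n^{\lceil\gamma\rceil}$.
\item If $m\ge p$ and $n\ge s\ge\lceil\gamma\rceil+2$, then some dynamics, initial belief and horizon satisfy $\EE|\cR|\ge C's^{1+\gamma}n^{\lceil\gamma\rceil}$.
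\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{a:typ}.
\end{proof}

By Markov's inequality, $|\cR|\le Cs^{1+\gamma}n^{\lceil\gamma\rceil}/\delta$ for all but a fraction $\delta$ of the observation mappings. With two controls and two observations, this is $O(s^2n/\delta)$, against $\Theta(n^s)$ in the worst case.

\section{Conclusion}

Table~\ref{t:sum} collects the results. The worst-case number of reachable beliefs is now known up to an absolute constant, which we have not optimized. Our lower bounds concern the size of $\cR$, not the running time of every algorithm. They use time-dependent data, as the model of \citet{V} allows. We leave open the exact finite horizon order for stationary data, and for Separated \dpomdp s outside the range covered in Sect.~\ref{s:sep}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Setting & \citet{V} & This paper\\
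\hline
All parameters & $\min\{(1+n)^s,1+sm^{T+1}\}$ & $\Theta(F)$, see~\eqref{eq:F}\\
Long horizon, $p\ge2$ & $(1+n)^s$ & exactly $(1+n)^s-(2^s-2)n$\\
Separated, $m^T\ge2^{\varepsilon s}n$ & $1+\min\{(2^s-s)n,\,sm^{T+1}\}$ & $\min\{1+(2^s-s)n,\,C_\varepsilon m^T\}$\\
Mean, fixed $m\ge p\ge2$ & $(1+n)^s$ & $\Theta(s^{1+\log_pm}n^{\lceil\log_pm\rceil})$\\
\hline
\end{tabular}
\caption{Bounds on the largest number of reachable beliefs. The last row is the mean over observation mappings, for the worst dynamics and horizon and for $s\ge\lceil\log_pm\rceil+2$.}\label{t:sum}
\end{table}

\appendix
\section{Appendix}\label{s:app}

After two lemmata in \S\ref{a:lem}, we give the main construction in \S\ref{a:blind}. We deduce the worst-case lower bounds in \S\ref{a:low}, and treat random observation mappings in \S\ref{a:typ}.

\subsection{Technical lemmata}\label{a:lem}

Write $(n)_k=n(n-1)\cdots(n-k+1)$. For $k\le n$ we have $(n)_k\ge(n!)^{k/n}$, hence
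\begin{equation}\label{eq:fall}
(n)_k\ge n^{k/2}\qquad\text{and}\qquad(n)_k\ge(n/e)^k .
\end{equation}
Call $b_0$ \emph{generic} if it is proportional to positive weights $(w_x)_{x\in S}$ that are algebraically independent over $\mathbb{Q}$. All lower bounds below use a generic $b_0$.

\begin{lemma}\label{l:gen}
Let $b_0$ be generic. If two tables $f,f'$ give the same belief through~\eqref{eq:table} and $f$ takes at least two values in $\XX$, then $f=f'$. Consequently, distinct mappings $S\to\XX$ give distinct beliefs.
\end{lemma}

\begin{proof}
Let $D,D'$ be the domains, let $x\in\XX$ be a value of $f$, and let $A,A'$ be its preimages under $f,f'$. The equality $w(A)w(D')=w(A')w(D)$ is an identity between nonzero polynomials in the weights. As $\emptyset\ne A\subsetneq D$, the linear forms $w(A)$ and $w(D)$ are not proportional. Unique factorization gives $A=A'$ and $D=D'$. Since $x$ was arbitrary, $f=f'$. For the last claim, distinct constant mappings give distinct Dirac masses.
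\end{proof}

The next lemma is the random product argument of \citet{ER}.

\begin{lemma}\label{l:perm}
Attach an independent uniform permutation of a finite set to each stage and control. Let $w\ne w'$ be words of the same length. Conditionally on the permutations used by $w$, the composition along $w'$ is uniform.
\end{lemma}

\begin{proof}
One factor along $w'$ is not used by $w$. Condition on all the other permutations.
\end{proof}

We combine it with the following count. If each word $w$ produces a random mapping, and $\operatorname{mult}(w)$ words produce the same mapping as $w$, then Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\EE[\text{number of distinct mappings}]=\sum_w\EE\frac1{\operatorname{mult}(w)}\ge\sum_w\frac1{\EE\operatorname{mult}(w)} .
\end{equation}

\subsection{Producing many mappings with short words}\label{a:blind}

Two self-mappings of $\XX$ can generate almost all of the $n^n$ self-mappings when the length of words is unrestricted \citep{HK,KLS}. The next proposition uses stage-dependent mappings, and reaches the counting bound up to a constant at every length.

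\begin{proposition}\label{pr:blind}
There is an absolute constant $\eta_0>0$ such that, for all $n,s,m,T$, there are dynamics whose $m^T$ compositions $\varphi_{T-1}^{u_{T-1}}\circ\dots\circ\varphi_0^{u_0}$ have at least $\eta_0\min\{n^s,m^T\}$ distinct restrictions to $S$.
\end{proposition}

\begin{proof}
Let $Y=\min\{n^s,m^T\}$. With independent uniform permutations as dynamics, Lemma~\ref{l:perm} and~\eqref{eq:jensen} give on average at least
\[
\frac{m^T}{1+m^T/(n)_s}\ge\tfrac12\min\{m^T,(n)_s\}
\]
restrictions. This suffices if $s$ is bounded, by~\eqref{eq:fall}. It suffices if $n\ge s^2$, since then $(n)_s\ge n^s/2$. It also suffices if $Y\le s!$. We may therefore assume that $s$ is larger than a suitable absolute constant, that $n<s^2$, and that $Y>s^{4s/5}$. All $o(\cdot)$ terms below refer to $s\to\infty$, uniformly in the other parameters. Put
\[
\rho=s/n\le1,\qquad d=\lceil\log_2s\rceil,\qquad\Lambda=s^{d(d+1)},\qquad\Delta=s^{2/3}.
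\]

\paragraph{Step 1: three phases.}
Call the number of controls at a stage its \emph{size}, and allow sizes to vary. A stage of size $m'$ can simulate any string of stages whose sizes have product at most $m'$, by letting each control perform one composed mapping. So we may replace stages by such strings, and drop stages of size~$1$.

Let $B$ be a real number between $1$ and the product of all sizes. To \emph{cut at $B$}, take the longest initial string with product $B_0\le B$. If a stage of size $m'$ follows it, replace that stage by two stages of sizes $a=\lfloor B/B_0\rfloor$ and $\lfloor m'/a\rfloor$. There is now an initial string with product in $[B/2,B]$, and the total product has been divided by at most $2$.

Cut at $Y$ and keep only the initial string. Then cut at $s^{3s/4}$, and call the new initial string the first phase. The remaining stages have product at least $s^{s/20}/4>\Lambda$. Scan them in order, closing a \emph{segment} as soon as its product reaches $s$, until there are $d$ segments. If every stage met has size at most $s^d$, then each segment has product less than $s^{d+1}$, and the scan succeeds. If a stage of size $m'>s^d$ is met, append the stages scanned before it to the first phase. Replace that stage by $d$ stages of size $s$, which become the segments, and one stage of size $\lfloor m'/s^d\rfloor$.

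The $d$ segments form the middle phase, and the later stages form the last phase. The numbers $P,M,Q$ of words in the three phases satisfy
\begin{equation}\label{eq:PMQ}
\tfrac12s^{3s/4}\le P\le\Lambda s^{3s/4},\qquad M\le\Lambda,\qquad Y/8\le PMQ\le n^s .
\end{equation}

\paragraph{Step 2: the type of a random mapping.}
For $f:S\to\XX$, let $c_i$ be the number of states with exactly $i$ preimages. The \emph{type} of $f$ is $c=(c_i)_{i\ge2}$, which determines $c_0$ and $c_1$. The mappings of a given type form one orbit under permutations of $S$ and of $\XX$. Let $\alpha(c)$ be their proportion among all $n^s$ mappings.

We use the classical Poisson representation of occupancy numbers \citep{KSC}. Let $\mu_i=ne^{-\rho}\rho^i/i!$, and let $\pi$ be the law of independent Poisson variables with means $(\mu_i)_{i\ge2}$. Direct counting gives
\[
\alpha(c)=\frac{n!\,s!}{n^s\prod_{i\ge0}c_i!\,(i!)^{c_i}}
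=\frac{n!\,e^n}{n^n}\cdot\frac{s!\,e^s}{s^s}\prod_{i\ge0}\frac{e^{-\mu_i}\mu_i^{c_i}}{c_i!}.
\]
The two prefactors are at most $e\sqrt n$ and $e\sqrt s$. Every atom of a Poisson law of mean $\mu$ is at most $\mu^{-1/2}$. Applying this to $\mu_0\ge n/e$ and $\mu_1\ge s/e$ yields
\begin{equation}\label{eq:dom}
\alpha(c)\le e^3\pi(c).
\end{equation}

For $2\le i\le d$, set $c_i^-=\max\{0,\lceil\mu_i-\Delta\rceil\}$ and $c_i^+=\lfloor\mu_i+\Delta\rfloor$. Consider the event that $c_i^-\le c_i\le c_i^+$ for $2\le i\le d$ and $c_i=0$ for $i>d$. Since $\mu_i\le s/i!$ for $i\ge2$, the inequalities of Chebyshev and Markov show that it fails with $\pi$-probability at most
\begin{equation}\label{eq:box}
s/\Delta^2+s/d!=o(1).
\end{equation}

\paragraph{Step 3: the middle phase.}
We construct deterministic dynamics for this phase such that the mappings $g_v:S\to\XX$ produced by its words $v$ have three properties.
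\begin{enumerate}
\item[(a)] They are pairwise distinct.
\item[(b)] Each has fibers of size at most $d$, and an image of size at least $s-\rho s/2-o(s)$.
\item[(c)] For uniform $v$, the law $\nu$ of the type of $g_v$ is at total variation distance $o(1)$ from $\pi$.
\end{enumerate}
States not mentioned in an operation are left fixed.

For each $2\le i\le d$, choose $c_i^+$ groups of $i$ states of $S$, all groups being disjoint. This uses at most $\sum_{i\ge2}i\mu_i+d^2\Delta=s(1-e^{-\rho})+o(s)\le2s/3$ states. The groups of size $i$ numbered $1,\dots,c_i^-$ are \emph{compulsory}, and the others are \emph{optional}. The optional groups contain at most $2d^2\Delta=o(s)$ states in total.

The phase starts by collapsing each compulsory group onto one of its states. This operation is composed into the first stage. It leaves at least $n-s+c_2^-$ states outside the image of $S$. That number is at least $s/8$: either $n\ge2s$, or $\rho>1/2$ and $\mu_2=s\rho e^{-\rho}/2>s/7$. So we can assign disjoint \emph{copies} to the optional groups among these vacant states.

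For $2\le i\le d$, read the controls of segment $i$ as the mixed-radix digits, least significant first, of an integer $U_i\in\{0,\dots,K_i-1\}$. Here $K_i\ge s$ is the product of the sizes in the segment. Give the optional group of size $i$ numbered $j$ the threshold
\[
\theta_{ij}=\lfloor K_i\,\pi(c_i<j)\rfloor\le K_i-1 .
\]
At each stage of the segment, compare the control with the corresponding digit of $\theta_{ij}$. If the control is larger, map the group bijectively onto its copy. If it is smaller, map the copy back onto the group. If they are equal, do nothing. The last unequal digit decides, so the group ends on its copy exactly when $U_i>\theta_{ij}$. At the end of the last stage of the phase, collapse each copy onto one of its states.

The resulting type has $c_i=c_i^-+|\{j:c_i^-<j\le c_i^+,\ U_i>\theta_{ij}\}|$ for $2\le i\le d$, and $c_i=0$ for $i>d$. These coordinates are independent for uniform $v$. The thresholds are nondecreasing in $j$, so
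\[
|\nu(c_i\ge j)-\pi(c_i\ge j)|\le1/s\qquad(c_i^-<j\le c_i^+).
\]
Thus the law of $c_i$ is within $(2\Delta+1)/s$ of that of a Poisson variable of mean $\mu_i$ clipped to $[c_i^-,c_i^+]$. Summing over $i$ and using~\eqref{eq:box} proves~(c). Property~(b) follows because the image has size $s-\sum_{i\ge2}(i-1)c_i$, and
\[
\sum_{i\ge2}(i-1)c_i\le\sum_{i\ge2}\binom i2\mu_i+d^2\Delta=\rho s/2+o(s).
\]

To obtain~(a), use the states of $S$ that belong to no group, of which there are at least $s/3$. For each middle stage, of size $m'$ say, reserve $\lceil\log_2m'\rceil$ pairs of them. The control swaps the pairs indicated by its binary expansion. This needs at most $4\log_2\Lambda=o(s)$ states and changes no fiber size, and $v$ can now be read from $g_v$.

\paragraph{Step 4: counting collisions.}
Use independent uniform permutations of $S$ in the first phase, and of $\XX$ in the last. A word $(a,v,z)$, split according to the phases, produces the mapping $\tau_z\circ g_v\circ\sigma_a$, where $\sigma_a$ and $\tau_z$ are the composed permutations.

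Let $r$ be the smallest image size of a $g_v$. We have $n^\rho=s^\rho\rho^{-\rho}\le2s$ and $n<s^2$. Hence (b), \eqref{eq:fall} and~\eqref{eq:PMQ} give, for large $s$,
\begin{equation}\label{eq:room}
(n)_r\ge n^ss^{-s/2-o(s)}\ge MQ,\qquad s!/d^s=s^{s-o(s)}\ge PM .
\end{equation}
Fix $(a,v,z)$, and let $c$ be the type of $g_v$. Using Lemma~\ref{l:perm} and~\eqref{eq:room}, we bound the expected number of words $(a',v',z')$ that produce the same mapping.
\begin{itemize}
\item If $a'=a$ and $z'=z$, then $v'=v$ by~(a). The contribution is $1$.
\item If $a'\ne a$ and $z'=z$, then $g_{v'}\circ\sigma_{a'}$ must equal $g_v\circ\sigma_a$. At most $\prod_x|g_{v'}^{-1}(x)|!\le d^s$ permutations $\sigma_{a'}$ achieve this. The contribution is at most $PMd^s/s!\le1$.
\item If $a'=a$ and $z'\ne z$, then $\tau_{z'}$ must take prescribed values on at least $r$ states. The contribution is at most $MQ/(n)_r\le1$.
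\item If $a'\ne a$ and $z'\ne z$, the second mapping is conditionally uniform among those with the type of $g_{v'}$. The contribution is at most $PMQ\,\nu(c)/(n^s\alpha(c))\le\nu(c)/\alpha(c)$.
\end{itemize}
By~\eqref{eq:jensen}, the expected number of distinct mappings is at least
\[
PMQ\sum_{c:\,\nu(c)>0}\frac{\nu(c)}{3+\nu(c)/\alpha(c)}\ge\frac Y{32}\sum_c\min\{\nu(c),\alpha(c)\}.
\]
By (c) and~\eqref{eq:dom}, the last sum is at least $\sum_c\min\{\pi(c),\alpha(c)\}-o(1)\ge e^{-3}-o(1)$. Some choice of permutations attains the expectation.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:lower} and Proposition~\ref{pr:exact}}\label{a:low}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $y=m^T$, $\lambda=\log_ny$ and $k=2+\lfloor2\lambda\rfloor$, so that $1+2\lambda<k\le2(1+\lambda)$.

Suppose that $s<2k$. Then $F\le4\min\{n^s,y\}$. Take constant observation mappings and the dynamics of Proposition~\ref{pr:blind}. By Lemma~\ref{l:gen}, $|\cR|\ge\eta_0F/4$.

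Suppose now that $s\ge2k$, so that $n\ge4$. Let $q_0=\min\{p^T,s/(2k)\}\ge1$. As in the cutting operation above, choose integers $p_1,\dots,p_T\in\{1,\dots,p\}$ whose product $q$ lies in $[q_0/2,q_0]$. Let the dynamics be uniform permutations, and let each $\beta_t^u(x)$ be uniform among the first $p_t$ observations, all choices being independent.

Fix one of the $yq$ histories $h$ of length $T$ that use only these observations. Distinct initial states never merge, so $|D_h|$ is binomial with mean $s/q\ge2k\ge4$. Cantelli's inequality gives
\[
\PP(|D_h|<k)\le\frac1{1+s/(4q)}\le\frac12 .
\]
Condition on the mappings used by $h$, and assume $|D_h|\ge k$. By Lemma~\ref{l:perm} and~\eqref{eq:fall}, the probability that the composition along some other word of length $T$ agrees with $f_h$ on $D_h$ is at most $y/(n)_k\le n^{-1/2}\le1/2$.

So, on average, at least $yq/4$ histories have $|D_h|\ge k$ and no such agreement. Their tables are pairwise distinct, since histories with the same word have disjoint domains. Each of these tables takes at least two values in $\XX$. By Lemma~\ref{l:gen}, some outcome has $|\cR|\ge yq_0/8\ge F/32$.
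\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:exact}]
The upper bound is the case $k=s$ of~\eqref{eq:new}. For the lower bound, let every control but one leave the state unchanged and give a constant observation. During the first $2^s$ stages, the remaining control leaves the state unchanged and observes the indicator function of a subset of $S$, with one stage per subset. During the next $n^s$ stages, it gives a constant observation and applies an extension to $\XX$ of a mapping $S\to\XX$, with one stage per mapping.

Using this control once in each period produces any table. By Lemma~\ref{l:gen}, all $1+N_s$ beliefs counted in the proof of Theorem~\ref{th:upper} are distinct.
\end{proof}

\subsection{Proof of Theorem~\ref{th:typ}}\label{a:typ}

In this subsection, implied constants depend only on $m$ and $p$. Under a uniform mapping $\XX\to\OO$, a set of $j$ states receives a single observation with probability $p^{1-j}$. For two such sets with $z$ states in common, both events occur with probability
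\begin{equation}\label{eq:pair}
p^{2(1-j)}\,p^{(z-1)_+}.
\end{equation}
In particular, the two events are nonnegatively correlated. Given $j$ starting states, call a word \emph{silent} if their trajectories along it stay distinct and produce the same observations.

\begin{proof}[Proof of the upper bound]
Let $j=\lceil\gamma\rceil+1\ge2$ and $k=j+1$, so that $mp^{1-j}\le1$. Call a history \emph{wide} if its belief charges at least $k$ states of $\XX$. Let $W$ be the number of wide histories, the empty history included.

The domain of a wide history contains $k$ states for which its word is silent. The expected number of wide histories of length $t$ is thus at most $\min\{(mp)^t,\,s^k(mp^{1-k})^t\}$. Use the first term when $p^t\le s$ and the second otherwise. Each of the two geometric sums is at most $2s^{1+\gamma}$, so $\EE W\le4s^{1+\gamma}$.

Every history that is not wide has a shortest prefix that is not wide, and there are at most $1+mpW$ such prefixes. Whether $h$ is one of them, and the value of $b_h$, depend only on the observation mappings up to the end of $h$. The later mappings are independent of these. It therefore suffices to show that, from any stage and any belief $b$ charging at most $j$ states, the expected number of reachable beliefs is $O(n^{j-1})$.

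Those charging fewer than $j$ states come from tables on the support of $b$ with at most $j-1$ values in $\XX$. There are at most $j^jn^{j-1}$ such tables. The others occur only if $b$ charges exactly $j$ states, and they come from words that are silent for these states, one belief per word. Let $Z_r$ be the number of silent words of length $r$, with $Z_0=1$ and $Z_r=0$ beyond the horizon.

Given the past, $Z_{r+1}$ is a sum of at most $mZ_r$ indicators of probability $p^{1-j}\le1/2$, which are pairwise nonnegatively correlated. Its conditional mean $M_r$ is therefore at most $Z_r$, and its conditional variance is at least $M_r/2$. Let $\zeta$ be the first $r$ with $Z_r\ge n$. As $Z$ is a nonnegative supermartingale, $\PP(\zeta<\infty)\le1/n$.

The function $\psi(z)=z(2mn-z)$ is nonnegative and increasing on $[0,mn]$, and $Z_r\le mn$ for $r\le\zeta$. On the event $\{\zeta>r\}$,
\[
\EE[\psi(Z_{r+1})\mid\text{past}]=\psi(M_r)-\operatorname{Var}(Z_{r+1}\mid\text{past})\le\psi(Z_r)-M_r/2 .
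\]
Summing over $r$ gives $\EE\sum_{1\le r\le\zeta}Z_r\le2\psi(1)\le4mn$. When $\zeta<\infty$, we use the trivial bound $n^j$ on the number of beliefs charging $j$ states. Their expected number is thus at most $1+4mn+n^j/n=O(n^{j-1})$.
\end{proof}

The lower bound uses \emph{random rotations on $j$ rows}, where $2\le j\le n$. The rows are $j$ disjoint copies of $\mathbb{Z}/L\mathbb{Z}$ in $\XX$, with $L=\lfloor n/j\rfloor$. For each stage and control, each row is rotated by an independent uniform amount, and the other states are fixed. A \emph{transversal} consists of one state in each row.

\begin{lemma}\label{l:rot}
Start from a transversal, under random rotations on $j$ rows and independent uniform observation mappings. Let $Z$ be the number of silent words of length $\tau$, and $Z^=$ the number of ordered pairs of them that end at the same transversal. Put
\[
\mu=mp^{1-j},\qquad G=\sum_{r=0}^\tau\mu^{-r},\qquad
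\varepsilon=\sum_{z=2}^j\binom jzL^{-z}\sum_{r=0}^\tau\Big(\frac{p^{z-1}}m\Big)^r .
\]
Then $\EE Z=\mu^\tau$, and
\[
\EE Z^2\le\mu^{2\tau}G(1+\varepsilon)^\tau,\qquad
\EE Z^=\le\mu^\tau+\mu^{2\tau}G^2L^{-j}(1+\varepsilon)^\tau .
\]
\end{lemma}

\begin{proof}
The mean is immediate. Draw two independent uniform words, and let $z_t$ be the number of states shared by their transversals after stage $t$. At a stage where the controls differ, the two observation mappings are independent. By~\eqref{eq:pair},
\[
\EE Z^2=\mu^{2\tau}\,\EE\prod_{t:\ \text{controls agree}}p^{(z_t-1)_+}.
\]
When the controls agree, $z_t$ does not change. When they differ, $z_t$ is drawn afresh from the binomial law with parameters $j$ and $1/L$.

Split the stages into an initial run of $r_0$ agreements, followed by blocks made of one disagreement and $r\ge0$ agreements. The last expectation is a sum, over these decompositions, of products of weights. The initial run has weight $\mu^{-r_0}$, and a block has weight
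\[
a_r=(1-1/m)\,m^{-r}\,\EE\,p^{(z-1)_+r},
\]
with $z$ binomial as above. We have $\sum_{r\le\tau}a_r\le1+\varepsilon$. The block sequences of a given total length $\ell\le\tau$ therefore have total weight at most $(1+\varepsilon)^\tau$. Indeed, they have at most $\tau$ blocks, and a renewal process with subprobability step law $a_r/(1+\varepsilon)$ visits $\ell$ with probability at most $1$. Summing over $r_0$ bounds $\EE Z^2$.

In $Z^=$, pairs of equal words contribute $\mu^\tau$. For the other pairs, the last block must have $z=j$, and its weight becomes at most $L^{-j}\mu^{-r}$. Summing over $r_0$ and this last $r$ gives the second bound.
\end{proof}

\begin{proof}[Proof of the lower bound]
We use three independent phases. We rely on the following consequence of the Cauchy--Schwarz inequality, for nonnegative random variables:
\begin{equation}\label{eq:CS}
A^2\le BV\quad\Longrightarrow\quad(\EE A)^2\le\EE B\cdot\EE V .
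\end{equation}

\emph{First phase: many domains.} Run random rotations on $k=\lceil\gamma\rceil+2$ rows for $\tau=\lfloor\log_ps\rfloor$ stages, with at least $\lfloor s/k\rfloor$ states of $S$ in each row. In Lemma~\ref{l:rot} we have $\mu=mp^{1-k}\le1/2$ and $G\le2\mu^{-\tau}$. Moreover $\varepsilon=O(1/n)$, because $p^\tau\le n$. So each transversal has a silent word with probability at least $(\EE Z)^2/\EE Z^2=\Omega(\mu^\tau)$. The number $A$ of transversals in $S$ that have one satisfies $\EE A=\Omega(s^k\mu^\tau)=\Omega((mp)^\tau)$.

Consider the histories $h$ of length $\tau$. Let $B$ be the number of distinct domains $D_h$ that meet every row, and let $V=\sum_h|D_h|^{2k}$. Each transversal counted by $A$ lies in one of these domains, and a domain $D$ contains at most $|D|^k$ transversals. Hence $A^2\le BV$. Each $|D_h|$ is binomial with mean at most $p$, so $\EE V=O((mp)^\tau)$. By~\eqref{eq:CS}, $\EE B=\Omega((mp)^\tau)=\Omega(s^{1+\gamma})$.

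\emph{Second phase: merging.} Let $j=\max\{2,\lceil\gamma\rceil\}$. Choose a new system of $j$ rows and a transversal $x_1,\dots,x_j$ of it. In one stage, every control sends the old row $i$ to $x_i$ for $i<j$, and all other states to $x_j$. Let $E$ be the event that $x_1,\dots,x_j$ receive the same observation under a fixed control at this stage. It has probability $p^{1-j}$.

\emph{Third phase: many positions.} Run random rotations on the new rows. Let $B'$ be the number of transversals reached from $x_1,\dots,x_j$ by silent words. We claim that $\EE B'=\Omega(n^{\lceil\gamma\rceil})$.

If $m>p$, then $j=\lceil\gamma\rceil$ and $\mu=mp^{1-j}>1$. Use $\tau=\lceil j\log_\mu n\rceil$ stages. Then $G=O(1)$ and $\varepsilon=O(n^{-2})$, so $\EE Z^==O(\mu^{2\tau}n^{-j})$. Since $Z^2\le B'Z^=$, the claim follows from~\eqref{eq:CS}.

If $m=p$, then $j=2$ and $\mu=1$. Use $n$ stages, and let $Z_t$ count the silent words of length $t$, so that $\EE\sum_{t=1}^nZ_t=n$. For each $t\le n$, Lemma~\ref{l:rot} applies with $G\le n+1$ and $\varepsilon=O(1/n)$. It gives $\EE Z_t^2=O(n)$ and $\EE Z_t^==O(1)$. For $t<t'$, we have $\EE[Z_tZ_{t'}]=\EE Z_t^2$ because $(Z_t)$ is a martingale. The last rotation of the longer word makes its endpoint uniform, and the probability of silence at that stage does not depend on the endpoint. So the expected number of pairs of silent words of lengths $t,t'$ with the same endpoint is $L^{-2}\EE Z_t^2=O(1/n)$. Over all pairs of lengths, the total is $O(n)$. By~\eqref{eq:CS}, $\EE B'=\Omega(n)$.

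On the event $E$, each domain counted by $B$ and each transversal counted by $B'$ together yield a table $f_h$ with that domain and with that transversal as its set of values in $\XX$. These tables are distinct and take $j\ge2$ values in $\XX$. By Lemma~\ref{l:gen} and the independence of the phases,
\[
\EE|\cR|\ge\EE B\cdot p^{1-j}\cdot\EE B'=\Omega\big(s^{1+\gamma}n^{\lceil\gamma\rceil}\big).
\]
Finally, fix rotations for which the mean over the observation mappings is at least this large.
\end{proof}

\end{document}
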